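# Five Types of Contextual Partial Monitoring Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine minimax rates in contextual partial monitoring for infinite policy classes, with i.i.d. contexts and adversarial outcomes. The four classical types of games become five, because the locally observable games split according to a condition that we call *unilateral observability*. For classes of VC dimension $d$, the three nontrivial learnable types have regret $\Theta(\sqrt{dT})$, $\Theta(\sqrt{dT\log(eT/d)})$ and $\Theta(d^{1/3}T^{2/3})$. For classes of entropy $\epsilon^{-\rho}$, the exponents of $T$ are $\max\{\frac12,\frac{\rho}{1+\rho}\}$, $\frac{1+\rho}{2+\rho}$ and $\max\{\frac23,\frac{1+\rho}{2+\rho}\}$. The middle exponent moves continuously from $1/2$ through $2/3$ as the contexts become more complex, which answers a question raised in [1]. Pairwise observability, proposed there as the criterion for $\sqrt T$ regret, is neither necessary for finite classes nor sufficient for VC classes. Our algorithms need no knowledge of the horizon, the context distribution or the complexity of the class.

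## 1 Introduction

A finite partial monitoring game consists of a loss matrix $L\in[0,1]^{N\times M}$ and a feedback matrix $H$ of the same shape, both known to the learner. In round $t$ of the contextual game, a context $x_t\in\mathcal X$ is revealed, the adversary picks an outcome $j_t\in\underline M$, and the learner picks an action $I_t\in\underline N$. The learner pays $L_{I_t,j_t}$ and sees only $H_{I_t,j_t}$. The adversary may use $x_t$ and the whole past, but not the learner's current randomization. Given a class $\Pi$ of policies $\pi:\mathcal X\to\underline N$, the regret is

$$\mathcal R_T=\sum_{t=1}^T L_{I_t,j_t}-\min_{\pi\in\Pi}\sum_{t=1}^T L_{\pi(x_t),j_t}.$$

Three examples are worth keeping in mind. In *higher-or-lower*, $N=M=4$, the loss is $|i-j|/3$, and the feedback is $\operatorname{sgn}(j-i)$. In the *two-armed bandit*, the outcome is a pair of binary losses and the learner sees the one it pays. In the *revealing action* game, the learner either guesses a bit blindly, paying $1$ for an error, or pays a fixed price in $(0,1]$ to see it.

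Without contexts, the first two games have regret $\Theta(\sqrt T)$, as does the third when the price is at most $1/2$. At a higher price its regret is $\Theta(T^{2/3})$. We will see that rich policy classes regroup these games. The bandit becomes as hard as the expensive revealing action game, while higher-or-lower remains as easy as full information.

### 1.1 Related Work

Noncontextual games have regret $0$, $\sqrt T$, $T^{2/3}$ or $T$, according to their local and global observability [4, 10, 14, 21]. Contextual games with stochastic outcomes from a known model class are studied by Bartók and Szepesvári [5] and by Balagopalan et al. [2].

The closest work is [1], which introduced the problem above. For $K$ policies it gives regret $O(\sqrt{T\log K})$ under *pairwise observability* and $O(T^{2/3}\log^{1/3}K)$ under global observability. It asks whether bounds in terms of the complexity of the contexts can interpolate between the two rates.

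That paper also asserts that pairwise observability is necessary for the fast rate with finite classes. This fails for learners that see the context before acting. Its hard instance has two policies, with thresholds on either side of $1/2$, and a learner using the threshold $1/2$ beats both. Theorem 2 below shows that local observability suffices. We do not claim this finite-class rate as new: for nondegenerate games it follows from the one-round bound of Lattimore and Szepesvári [22].

For VC classes and i.i.d. contexts, regret $O(\sqrt{dT\log T})$ is known under full information [23] and bandit feedback [6]. Recent work makes square-root rates oracle-efficient [3, 7]. Chaining with partial feedback is studied in [8, 13] using supremum-norm covers, which have only one scale for deterministic policies with finitely many actions.

### 1.2 Our Contributions

Except in Section 3, contexts are i.i.d. with law $\mu$. Let $\mathcal M(\epsilon;x_{1:n})$ be the largest number of policies of which every two disagree on more than $\epsilon n$ of $x_1,\dots,x_n$. The *entropy* of $(\Pi,\mu)$ is

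$$h(\epsilon)=1+\sup_n\mathbb E\log\mathcal M(\epsilon;x_{1:n}),\qquad 0<\epsilon\le1.$$

The *VC dimension* of $\Pi$ is the largest VC dimension of the families $\{\pi^{-1}(i):\pi\in\Pi\}$, $i\in\underline N$. Section 2 divides the nontrivial learnable games into types I, II and III.

**Theorem 1.** *The supremum of the minimax expected regret over the pairs $(\Pi,\mu)$ in each column has the following order.*

| Type | At most $K$ policies, $2\le K\le 2^T$ | VC dimension at most $d$, $64\le d\le T$ | $h(\epsilon)\le A\epsilon^{-\rho}$, $\rho>0$ |
|---|---|---|---|
| I (unilateral) | $\sqrt{T\log K}$ | $\sqrt{dT}$ | $T^{\max\{\frac12,\frac\rho{1+\rho}\}}$ |
| II (local) | $\sqrt{T\log K}$ | $\sqrt{dT\log(eT/d)}$ | $T^{\frac{1+\rho}{2+\rho}}$ |
| III (global) | $T^{2/3}\log^{1/3}K$ | $d^{1/3}T^{2/3}$ | $T^{\max\{\frac23,\frac{1+\rho}{2+\rho}\}}$ |

*Constants depend only on the game, and in the last column also on $\rho$ and $A$. In that column $A$ is any sufficiently large constant and $T$ is large. For $\rho=1$ in types I and III, the bounds match within a factor $O(\log T)$.*

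*One algorithm per type, given only the game and $\Pi$, attains all the upper bounds. The lower bounds hold even if $\mu$ is known, the pairs $(x_t,j_t)$ are i.i.d., and some policy in $\Pi$ is optimal at every context.*

The last two columns are our main result. Types I and II, which agree on finite classes, have different exponents for every $\rho>0$. Types II and III have the same exponent for every $\rho\ge1$. The logarithm in the bandit bound of [6] cannot be removed.

Sections 3 and 4 give the algorithms, with guarantees for an arbitrary entropy function. Section 5 shows that these guarantees are tight up to logarithms for every entropy growth that is at least logarithmic. It also shows that smooth decision boundaries realize the last column, with $\rho$ determined by the dimension of the context.

**Notation.** We write $\underline N=\{1,\dots,N\}$, $\triangle_N$ for the simplex and $e_i$ for a basis vector. Vector inequalities are coordinatewise. The positive constants $c,C$ may change between lines and have the dependence allowed in Theorem 1. The expectation $\mathbb E_t$ conditions on the past and on $(x_t,j_t)$. We assume that suprema and selections over $\Pi$ are measurable.

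## 2 Observability with Context

**The Loss Structure.** Let $\ell_i\in[0,1]^M$ be row $i$ of $L$. The *cell* $\mathcal C_i$ is the set of $\nu\in\triangle_M$ for which $i$ minimizes $\langle\ell_i,\nu\rangle$. An action is *Pareto* if its cell has dimension $M-1$. Two Pareto actions $a,b$ are *neighbors* if $\mathcal C_a\cap\mathcal C_b$ has dimension $M-2$, and then $N_{a,b}=\{i:\mathcal C_a\cap\mathcal C_b\subseteq\mathcal C_i\}$. The set of *duplicates* of $a$ is $[a]=\{i:\ell_i=\ell_a\}$.

The Pareto cells cover $\triangle_M$. By the minimax theorem, each action $i$ therefore has a mixture of Pareto actions whose loss vector $\tilde\ell_i$ satisfies $\tilde\ell_i\le\ell_i$. We fix one and call it the *substitute* for $i$.

**The Feedback Structure.** The signal matrix $S_i$ has a row for each symbol $\sigma$ in row $i$ of $H$, with entries $\mathbb 1\{H_{i,j}=\sigma\}$. For a set $V$ of actions, put $\mathcal O(V)=\sum_{i\in V}\operatorname{Im}S_i^\top$. Suppose $w\in\mathcal O(V)$ and $I$ is drawn from a fixed distribution whose support contains $V$. Then importance weighting gives a bounded function of $(I,H_{I,j})$ whose mean is $w(j)$ for every $j$.

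**Their Interaction.** The three conditions we need differ in which actions may be used to compare two neighbors.

**Definition 1.** *A game is* globally, locally *or* unilaterally observable *if, for every ordered pair of neighbors $(a,b)$, the vector $\ell_a-\ell_b$ lies in $\mathcal O(\underline N)$, $\mathcal O(N_{a,b})$ or $\mathcal O([a])$, respectively. A game that has neighbors is of* type I *if it is unilaterally observable, of* type II *if it is locally but not unilaterally observable, and of* type III *if it is globally but not locally observable.*

The other two types are classical. Without neighbors, one action is optimal for all outcomes. Without global observability, constant policies already force linear regret [21].

Pairwise observability requires $\ell_a-\ell_b\in\mathcal O(\{a,b\})$ for non-neighbors too, and it is incomparable with our condition. The two-armed bandit is pairwise observable and has type II. In higher-or-lower, the neighbors are the pairs $i,i+1$, and each of the two reveals whether $j\le i$, so the game has type I. It is not pairwise observable, since actions $1$ and $4$ cannot separate outcomes $2$ and $3$. The revealing action game has type II at prices up to $1/2$ and type III above.

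The algorithms use the game only through the next two lemmas, proved in Appendix A. In both, $\kappa\ge1$ depends only on the game.

**Lemma 1 (duels).** *In a locally observable game, for any actions $i,i'$, the learner can draw an action $I$ and compute from its feedback a number $X\in[-\kappa,\kappa]$ such that, for every outcome $j$,*

$$\mathbb E L_{I,j}\le\tfrac12\big(\tilde\ell_i(j)+\tilde\ell_{i'}(j)\big),\qquad \mathbb EX=\tilde\ell_i(j)-\tilde\ell_{i'}(j).$$

**Lemma 2 (vector estimates).** *In type I let $\gamma=1$ and $\zeta=0$. In type III let $\gamma\in(0,1]$ and $\zeta=\gamma$. For any $q\in\triangle_N$, the learner can draw an action $I$ and compute $\hat\ell\in\mathbb R^N$ such that, for every outcome $j$ and action $i$,*

$$\mathbb EL_{I,j}-L_{i,j}\le\zeta+\mathbb E\langle q-e_i,\hat\ell\rangle,\qquad \|\hat\ell\|_\infty\le\frac\kappa\gamma,\qquad \mathbb E\|\hat\ell\|_\infty^2\le\frac{\kappa^2}\gamma.$$

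Replacing a mixture by a more informative one of no greater loss is an idea from [22]. The type I construction adapts the stationary distribution argument of [14], and the type III construction is forced exploration [10].

## 3 An Exponential Weights Algorithm

A duel between two independent draws from $q$ gives bandit feedback on the first draw, up to a shift common to all actions. We can therefore use exponential weights with implicit exploration [19, 25]. Drawing twice is familiar from dueling bandits [15].

**Algorithm 1** (input: $K$ policies and a horizon $n$)

> Set $\eta=\sqrt{(1+\log K)/(Nn)}$ and let $W$ be uniform on the policies. In each round:
> 1. Put $q_t(i)=\sum_\pi W(\pi)\mathbb 1\{\pi(x_t)=i\}$ and draw $A_t,A_t'\sim q_t$ independently.
> 2. Play the duel of $A_t$ against $A'_t$, obtain $X_t$, and put $Y_t=(X_t+\kappa)/(2\kappa)$.
> 3. Put $\hat y_t(i)=Y_t\mathbb 1\{A_t=i\}/(q_t(i)+\eta)$.
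> 4. Multiply $W(\pi)$ by $\exp(-\eta\hat y_t(\pi(x_t)))$ and normalize.

**Theorem 2.** *In a locally observable game with arbitrary contexts, the expected regret of Algorithm 1 over any fixed number of rounds up to $n$ is at most $7\kappa\sqrt{Nn(1+\log K)}$.*

The proof is in Appendix B.

## 4 A Chaining Algorithm

### 4.1 Nets from Past Contexts

Play arbitrarily in round $1$. For $n=1,2,4,\dots$, *epoch $n$* consists of rounds $n+1,\dots,2n$. Let $\operatorname{dis}(\pi,\pi')$ count the disagreements of two policies on $x_{1:n}$, and let $\operatorname{dis}'(\pi,\pi')$ count those on $x_{n+1:2n}$. For the analysis, the context sequence continues past $T$.

For $k\ge0$, let $\Pi_k$ be a largest set of policies with pairwise $\operatorname{dis}$ greater than $2^{-k}n$. Every policy is within $2^{-k}n$ of $\Pi_k$, and $\Pi_0$ is a single policy $\pi_0$. The numbers $h_k=1+\log|\Pi_k|$ are nondecreasing, are known when the epoch starts, and satisfy $\mathbb Eh_k\le h(2^{-k})$. The next lemma says that these nets remain accurate during the epoch.

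**Lemma 3.** *Let $Z=\sup_{\pi,\pi'}(\operatorname{dis}'-2\operatorname{dis})(\pi,\pi')\in[0,n]$. For every $\epsilon$, we have $\mathbb EZ\le8\epsilon n+6h(\epsilon)$.*

*Proof.* Fix $x_{1:2n}$ and a set $\Gamma$ attaining $\mathcal M(\epsilon;x_{1:2n})$. Swap each pair $(x_t,x_{n+t})$ independently with probability $1/2$. This preserves the law of the sample and all distances on the full sample. Replacing $\pi,\pi'$ by their nearest members of $\Gamma$ changes $\operatorname{dis}'-2\operatorname{dis}$ by at most $8\epsilon n$.

For two fixed policies, each pair of contexts contributes $0$, or $-1$, or a fair choice between $1$ and $-2$. Since $(e^{1/3}+e^{-2/3})/2<1$, we get $\mathbb E\exp((\operatorname{dis}'-2\operatorname{dis})/3)\le1$. The expected maximum over $\Gamma^2$ is thus at most $6\log|\Gamma|$. □

### 4.2 The Algorithm and Its Regret

Define the entropy sum

$$\mathcal E(B)=\sum_{k\ge1}\min\Big\{2^{-k},\sqrt{2^{-k}h(2^{-k})/B}\Big\},$$

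and let $\hat{\mathcal E}$ be the same sum with $h_k$ in place of $h(2^{-k})$. In epoch $n$ the learner proceeds as follows.

- **Type I.** Run Algorithm 2 with $\gamma=1$.
- **Type II.** Run Algorithm 1 on $\Pi_k$, where $k$ minimizes $2^{-k}n+\sqrt{nh_k}$ within a factor of two.
- **Type III.** Run Algorithm 2 with $\gamma=B/n$, where $B\in\{1,\dots,n\}$ minimizes $B+n\hat{\mathcal E}(B)$.

Algorithm 2 adds up one learner per scale, as in [9]. Each learner uses the Prod update [11], whose variance term involves only the comparator. The sum is returned to the simplex by the reduction of [12].

For $k\ge1$ and $u\in\Pi_k$, let $u^-$ be a nearest member of $\Pi_{k-1}$, and put $\delta_u(x)=e_{u(x)}-e_{u^-(x)}$. Members of different nets are treated as distinct. Let $\varphi$ denote $\ell_1$ distance to $\triangle_N$.

**Algorithm 2** (input: the nets and $\gamma\ge1/n$)

> Let $k^*$ be the largest $k\ge0$ with $h_k\le\gamma2^{-k}n$. For $1\le k\le k^*$, let $W_k$ be uniform on $\Pi_k$ and set $\eta_k=\frac\gamma{8\kappa}\sqrt{h_k/(\gamma2^{-k}n)}$. In each round:
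> 1. Put $\tilde q_t=e_{\pi_0(x_t)}+\sum_{k=1}^{k^*}\sum_{u\in\Pi_k}W_k(u)\delta_u(x_t)$.
> 2. Let $q_t$ be an $\ell_1$-nearest point of $\triangle_N$ to $\tilde q_t$, and take $s_t\in\partial\varphi(\tilde q_t)$.
> 3. Play as in Lemma 2 with $q_t$, obtain $\hat\ell_t$, and put $g_t=\hat\ell_t+\|\hat\ell_t\|_\infty s_t$.
> 4. Put $z_t(u)=\langle g_t,\delta_u(x_t)\rangle$. Multiply $W_k(u)$ by $1-\eta_kz_t(u)$ and normalize.

**Theorem 3.** *For every $\Pi$, $\mu$ and adversary,*

$$\mathbb E\mathcal R_T\le1+C\sum_{n\in\{1,2,4,\dots\},\ n<T}\Psi(n),$$

*where*

$$\Psi(n)=\begin{cases}n\,\mathcal E(n)&\text{in type I},\\ \inf_{k\ge0}\big\{2^{-k}n+\sqrt{n\,h(2^{-k})}\big\}&\text{in type II},\\ \min_{B\in\{1,\dots,n\}}\{B+n\,\mathcal E(B)\}&\text{in type III}.\end{cases}$$

The proof is in Appendix C.

*Proof of the upper bounds in Theorem 1.* We always have $\Psi(n)\le2n$. This handles the epochs with $n<d$ or $n<\log K$.

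For a finite class, $h\le1+\log K$, so $\mathcal E(B)\le C\sqrt{(\log K)/B}$.

Haussler's theorem [17] bounds the size of an $\epsilon$-packing of a set family of VC dimension $d$ by $e(d+1)(2e/\epsilon)^d$. Applying it to each action at scale $\epsilon/(2N)$ gives $h(\epsilon)\le Cd\log(e/\epsilon)$, and hence $\mathcal E(B)\le C\sqrt{d/B}$. In type II take $2^{-k}\asymp\sqrt{d/n}$. In type III take $B\asymp d^{1/3}n^{2/3}$. For finite classes make the same choices with $\log K$ in place of $d$.

If $h(\epsilon)\le A\epsilon^{-\rho}$, splitting the sum at $2^{-k}\asymp B^{-1/(1+\rho)}$ gives $\mathcal E(B)\le CB^{-\min\{1/2,\,1/(1+\rho)\}}$, with an extra factor $\log(eB)$ when $\rho=1$. In type II take $2^{-k}\asymp n^{-1/(2+\rho)}$. In type III take $B\asymp n^{\max\{2/3,\,(1+\rho)/(2+\rho)\}}$.

In every case the bounds grow geometrically over the epochs, so their sum has the order of the last one. □

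## 5 Lower Bounds

Fix a *critical pair* of neighbors $(a,b)$. This is any pair in type I, a pair violating unilateral observability in type II, and a pair violating local observability in type III. All policies in this section take values in $\{a,b\}$, and we identify a policy with the set on which it plays $b$.

The main construction is the *hyperplane instance*. Its parameters are integers $r,k\ge1$ and a prime power $m$. Contexts $(l,u,y)$ are uniform on $\{1,\dots,r\}\times\mathbb F_m^k\times\mathbb F_m$, and we call $l$ the region. The class consists of the empty set and the sets

$$\pi_{l,z}=\{(l,u,y):y=\langle z,u\rangle\},\qquad 1\le l\le r,\quad z\in\mathbb F_m^k.$$

**Theorem 4.** *There are constants $c,\Delta_0>0$, depending only on the game, for which the following lower bounds on the minimax regret hold. They use only i.i.d. environments in which some policy is optimal at every context.*

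*(a) Suppose $\Pi$ contains all unions of $d$ disjoint sets, each of mass $w\ge1/T$. Then the regret is at least $cd\sqrt{Tw}$. In type III it is at least $cd(Tw)^{2/3}$.*

*(b) Let $\tau=1$ in type II and $\tau=2$ in type III. If $rm\le T$, $m^k\ge(10T)^8$ and $0<\Delta\le\Delta_0$, then the regret on the hyperplane instance is at least*

$$c\min\Big\{\frac{\Delta T}{rm},\ \frac{rmk\log m}{\Delta^\tau}\Big\}.$$

We describe the idea of (b) here and give the proofs in Appendix D. Under the null environment, $a$ is optimal everywhere. Under an alternative, $b$ is optimal on one hyperplane, which has mass $1/(rm)$. Playing $a$ reveals nothing about which case holds, and an informative action falls on the hyperplane only rarely.

Since the hyperplanes are pairwise independent, the learner needs order $rmk\log m/\Delta^2$ informative plays even to detect an alternative. A policy that differs little from the constant $a$ is thus expensive to rule out, and this is why chaining cannot help in type II. The orthogonality argument is that of the leftover hash lemma [18]. Marinov and Zimmert [24] also test one null against many alternatives, in their work on bandit model selection.

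Theorem 4 implies the lower bounds in Theorem 1, and it also covers other growth rates.

**Corollary 1.** *Let $f$ be nonincreasing on $(0,1]$, with $f(1)=1$ and $f(\epsilon)\ge\log(e/\epsilon)$. Compute $\Psi$ with $f$ in place of $h$. For large $T$, the supremum of the minimax regret over pairs with $h\le C'f$ lies between $c\Psi(T)/\log T$ and $C\Psi(T)\log T$. The constants, including $C'$, depend only on the game.*

Finally, we consider a geometric class. Let contexts $(u,y)$ be uniform on $[0,1]^D\times[0,1]$. The *band class* consists of the sets $\{(u,y):f_1(u)<y\le f_2(u)\}$, where $f_1,f_2$ range over the unit ball of the Hölder space $C^\beta([0,1]^D)$.

**Theorem 5.** *For every $D\ge1$ and $\beta>0$, the minimax regret of the band class is given by the last column of Theorem 1 with $\rho=D/\beta$, with the same exception at $\rho=1$. Constants may depend on $D$ and $\beta$.*

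In types II and III, the lower bound in Theorem 5 uses an adaptive adversary.

## 6 Conclusion

Unilateral, local and global observability determine the worst-case rates for infinite policy classes. The cheap revealing action game, which is locally but not pairwise observable, shows the interpolation that [1] asked about. Its regret against smooth bands is $\Theta(T^{(\beta+D)/(2\beta+D)})$.

Several questions remain. We leave a logarithmic gap at $\rho=1$ in types I and III, and we do not know the smallest VC dimension at which the logarithm in type II appears. We do not know the rate for bands against oblivious adversaries in types II and III. Our algorithms also enumerate nets, so we do not establish these rates for oracle-efficient learners.

## A Proofs of Lemmas 1 and 2

We begin with a standard connectivity property of cells.

**Lemma 4.** *Let $U$ be the intersection of $\triangle_M$ with an open convex set. Any two Pareto actions whose cells meet $U$ are joined by a chain of such actions in which consecutive members are neighbors or duplicates.*

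*Proof.* Both cells have interior points in $U$. A segment between generic such points avoids the finitely many intersections of two Pareto cells that have dimension at most $M-3$. Two Pareto cells that share a point of the segment therefore belong to neighbors or duplicates. These closed cells cover the connected segment, which gives the chain. □

Taking $U=\triangle_M$ shows that, under global observability, every difference of Pareto loss vectors lies in $\mathcal O(\underline N)$.

*Proof of Lemma 1.* Let $a,b$ be Pareto and put $\bar\ell=(\ell_a+\ell_b)/2$. We claim that some $p\in\triangle_N$ satisfies

$$\sum_ip(i)\ell_i\le\bar\ell,\qquad \ell_a-\ell_b\in\mathcal O(\operatorname{supp}p).\tag{1}$$

Consider the matrix game with rows $\ell_i-\bar\ell$, in which the row player minimizes. Its value is at most $0$. If the value is negative, some $p$ of full support satisfies the inequality, and (1) follows.

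Suppose the value is $0$. Strict complementarity [16] provides optimal strategies $p,\nu$ such that $\operatorname{supp}p$ is exactly the set $\{i:\nu\in\mathcal C_i\}$ of best responses to $\nu$. The numbers $\langle\ell_a-\bar\ell,\nu\rangle$ and $\langle\ell_b-\bar\ell,\nu\rangle$ are nonnegative and sum to zero, so $a$ and $b$ are best responses.

Apply Lemma 4 to a ball around $\nu$ that meets only cells containing $\nu$. Each neighbor pair $(a',b')$ in the chain from $a$ to $b$ has $\nu\in\mathcal C_{a'}\cap\mathcal C_{b'}$, so $N_{a',b'}\subseteq\operatorname{supp}p$. Summing the locally observable differences along the chain proves (1).

To play the duel of $i$ against $i'$, draw $a$ and $b$ from their substitutes, draw $I$ from the corresponding $p$, and let $X$ be the unbiased estimate of $\ell_a(j)-\ell_b(j)$. Only finitely many estimators occur, so they are uniformly bounded. □

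*Proof of Lemma 2.* In type III, with probability $1-\gamma$ play the substitute for a draw from $q$ and put $\hat\ell=0$. Otherwise play uniformly, and let $\hat\ell(i)$ be $1/\gamma$ times a bounded unbiased estimate of $\tilde\ell_i(j)-\tilde\ell_1(j)$. Then $\mathbb EL_{I,j}\le\gamma+\sum_iq(i)\tilde\ell_i(j)$, and all three claims follow.

In type I, fix a Pareto action $a$. Let $U$ be the set of $\nu\in\triangle_M$ at which $a$ is strictly better than each of its neighbors. It contains the interior of $\mathcal C_a$ and meets no neighbor's cell, so Lemma 4 gives $U\subseteq\mathcal C_a$. Taking closures shows that the neighbor constraints alone define $\mathcal C_a$ within $\triangle_M$. By Farkas' lemma, for each action $i$ there are $\lambda^i_{ab}\ge0$, vanishing unless $b$ is a neighbor of $a$, with

$$\ell_a-\ell_i\le\sum_b\lambda^i_{ab}(\ell_a-\ell_b).\tag{2}$$

Let $p$ be a stationary law of the continuous-time chain on Pareto actions with rates $\sum_iq(i)\lambda^i_{ab}$. Draw $a\sim p$ and play uniformly on $[a]$. By unilateral observability, the feedback yields for each $i$ an unbiased estimate $\hat\ell(i)$ of $\sum_b\lambda^i_{ab}(\ell_b(j)-\ell_a(j))$. These estimates are bounded independently of $q$. Stationarity gives $\mathbb E\langle q,\hat\ell\rangle=0$, and (2) gives $\mathbb EL_{I,j}-L_{i,j}\le-\mathbb E\hat\ell(i)$. □

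## B Proof of Theorem 2

Put

$$y_t(i)=\frac12+\frac1{2\kappa}\Big(\tilde\ell_i(j_t)-\sum_{i'}q_t(i')\tilde\ell_{i'}(j_t)\Big)\in[0,1].$$

By Lemma 1, $\mathbb E_t[Y_t\mid A_t=i]=y_t(i)$, and for every $i$,

$$\mathbb E_tL_{I_t,j_t}-L_{i,j_t}\le2\kappa\big(\langle q_t,y_t\rangle-y_t(i)\big).\tag{3}$$

The exponential weights inequality for nonnegative losses gives, for every $\pi$,

$$\sum_t\big(\langle q_t,\hat y_t\rangle-\hat y_t(\pi(x_t))\big)\le\frac{\log K}\eta+\frac\eta2\sum_t\sum_iq_t(i)\hat y_t(i)^2.$$

Direct calculation gives $\mathbb E_t\sum_iq_t(i)\hat y_t(i)^2\le N$ and $\mathbb E_t\langle q_t,y_t-\hat y_t\rangle\le N\eta$.

It remains to control the comparator. If $A_t=i$, put $s=\eta Y_t/q_t(i)$. Then $\eta\hat y_t(i)\le s/(1+s)\le\log(1+s)$. Hence $\mathbb E_te^{\eta\hat y_t(i)}\le1+\eta y_t(i)\le e^{\eta y_t(i)}$. Iterating over $t$, summing over $\pi$ and applying Jensen's inequality yields

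$$\mathbb E\max_\pi\sum_t(\hat y_t-y_t)(\pi(x_t))\le\frac{\log K}\eta.$$

With (3), the expected regret is at most $2\kappa\big(2\log K/\eta+\frac32N\eta n\big)$. Substituting $\eta$ finishes the proof. □

## C Proof of Theorem 3

The total regret is at most $1$ plus the sum of the regrets in the epochs. We bound the expected regret in epoch $n$, which may be truncated at $T$, by $C\Psi(n)$.

**Type II.** Every policy disagrees with its nearest member of $\Pi_k$ on at most $2^{1-k}n+Z$ rounds of the epoch. By Theorem 2 and Jensen's inequality, the expected regret is at most $C\Psi(n)+\mathbb EZ$. Lemma 3 and $Z\le n$ give $\mathbb EZ\le8\epsilon n+6\sqrt{nh(\epsilon)}$ for every $\epsilon$. Thus $\mathbb EZ\le8\Psi(n)$.

**Types I and III.** Condition on the first $n$ rounds. Since $h_k\le h_{k^*}$, we have $\eta_k\le\frac\gamma{8\kappa}2^{(k-k^*)/2}$. Therefore

$$\eta_k\le\frac\gamma{8\kappa},\qquad\sum_k\frac{\eta_k}\gamma\le\frac1{2\kappa}.\tag{4}$$

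As $\|s_t\|_\infty\le1$, we have $|z_t(u)|\le4\|\hat\ell_t\|_\infty$ and $|\eta_kz_t(u)|\le1/2$. Write $W_{k,t}$ for the weights in round $t$. Compare the total unnormalized weight with the weight of $u\in\Pi_k$, using $-s-s^2\le\log(1-s)\le-s$ for $|s|\le1/2$. This gives

$$\sum_t\big(\langle W_{k,t},z_t\rangle-z_t(u)\big)\le\frac{h_k}{\eta_k}+\eta_k\sum_tz_t(u)^2.\tag{5}$$

For any action $i$, convexity gives $\|q_t-\tilde q_t\|_1=\varphi(\tilde q_t)\le\langle s_t,\tilde q_t-e_i\rangle$. Hence

$$\langle q_t-e_i,\hat\ell_t\rangle\le\langle\tilde q_t-e_i,g_t\rangle.\tag{6}$$

Let $u\in\Pi_{k^*}$ have ancestors $u_k\in\Pi_k$, so that $e_{u(x)}=e_{\pi_0(x)}+\sum_k\delta_{u_k}(x)$. Put $\xi_t=\hat\ell_t-\mathbb E_t\hat\ell_t$, and for $v\in\Pi_k$ put

$$F_t(v)=\langle\delta_v(x_t),\xi_t\rangle+\eta_kz_t(v)^2.$$

Lemma 2, (5) and (6) show that the regret against $u$ is at most

$$\zeta n+\sum_t\Big(L_{I_t,j_t}-\mathbb E_tL_{I_t,j_t}-\langle q_t-e_{\pi_0(x_t)},\xi_t\rangle\Big)+\sum_{k=1}^{k^*}\Big(\frac{h_k}{\eta_k}+\sum_tF_t(u_k)\Big).\tag{7}$$

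The first sum has mean zero and does not depend on $u$.

We have $F_t(v)=0$ when $\delta_v(x_t)=0$. Otherwise, (4) and the moment bounds of Lemma 2 give

$$|\eta_kF_t(v)|\le\tfrac34,\qquad\mathbb E_tF_t(v)\le\frac{16\kappa^2\eta_k}\gamma,\qquad\mathbb E_tF_t(v)^2\le\frac{16\kappa^2}\gamma.$$

Since $e^s\le1+s+s^2$ for $|s|\le1$, it follows that

$$\mathbb E_te^{\eta_kF_t(v)}\le\exp\big(32\kappa^2\eta_k^2\gamma^{-1}\mathbb 1\{\delta_v(x_t)\ne0\}\big).$$

The indicators sum to at most $\operatorname{dis}'(v,v^-)\le2^{2-k}n+Z$. The argument used for the comparator in Appendix B now gives

$$\mathbb E\max_{v\in\Pi_k}\sum_tF_t(v)\le\frac{h_k}{\eta_k}+\frac{32\kappa^2\eta_k}\gamma\big(2^{2-k}n+\mathbb EZ\big).$$

Passing from $\Pi_{k^*}$ to $\Pi$ costs at most $2^{1-k^*}n+Z$. By (4) and (7), the conditional expected regret is at most

$$\zeta n+C\Big(\sum_{k=1}^{k^*}\sqrt{2^{-k}nh_k/\gamma}+2^{-k^*}n+\mathbb EZ\Big)=\zeta n+C\big(n\hat{\mathcal E}(\gamma n)+\mathbb EZ\big).$$

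Now remove the conditioning. Concavity gives $\mathbb E\hat{\mathcal E}(B)\le\mathcal E(B)$ for each fixed $B$. By the choice of $\gamma$, the expected regret is at most $C(\Psi(n)+\mathbb EZ)$.

Finally, let $k\ge1$ be the first index with $h(2^{-k})>2^{-k}n$. Then $\mathcal E(n)\ge2^{-k}$ and $h(2^{1-k})\le2^{1-k}n$, where we use $h(1)=1$ if $k=1$. Lemma 3 gives $\mathbb EZ\le28n\mathcal E(n)$. This is at most $28\Psi(n)$, because $\mathcal E$ is nonincreasing. □

## D Proofs of the Lower Bounds

### D.1 Perturbing the Outcome Distribution

Define the set $\mathcal B$ of *blind* actions as $\emptyset$, $[a]$ or $N_{a,b}$ in types I, II or III, respectively. There is a vector $v$ with

$$\langle\mathbf 1,v\rangle=0,\qquad\langle\ell_a-\ell_b,v\rangle=1,\qquad S_iv=0\ \text{ for all } i\in\mathcal B.$$

In types II and III, this holds because $\mathcal O(\mathcal B)$ contains $\mathbf 1$ but not $\ell_a-\ell_b$. In type I, it holds because $\langle\ell_a-\ell_b,\cdot\rangle$ takes both signs on $\triangle_M$.

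Let $\nu_0$ be a relative interior point of $\mathcal C_a\cap\mathcal C_b$. This polytope spans $(\ell_a-\ell_b)^\perp$, and we use three consequences.

- The point $\nu_0$ has full support. Otherwise the polytope would lie in some $e_j^\perp$, making $\ell_a-\ell_b$ a multiple of $e_j$, which has only one sign on $\triangle_M$.
- If $i\in N_{a,b}$, then $\ell_i-\ell_a$ vanishes on the polytope, so $\ell_i=(1-\theta_i)\ell_a+\theta_i\ell_b$. Evaluating inside $\mathcal C_a$ and $\mathcal C_b$ shows that $\theta_i\in[0,1]$.
- If $i\notin N_{a,b}$, then $\langle\ell_i-\ell_a,\nu_0\rangle>0$. Indeed, this linear function is nonnegative and not identically zero on the polytope.

Put $\nu_s=\nu_0+sv$, and call $\langle\ell_i,\nu_s\rangle-\min_{i'}\langle\ell_{i'},\nu_s\rangle$ the *gap* of $i$. There are $s_0,c_0>0$ such that the following hold for $0<s\le s_0$.

1. Both $\nu_s$ and $\nu_{-s}$ are at least $\nu_0/2$.
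2. Under $\nu_s$, action $b$ is optimal and $a$ has gap $s$.
3. Under $\nu_{-s}$, action $a$ is optimal and every action outside $[a]$ has gap at least $c_0s$.
4. Under $\nu_{\pm s}$, every action outside $N_{a,b}$ has gap at least $c_0$.
5. The gaps of any action under $\nu_s$ and $\nu_{-s}$ sum to at least $s$.

When some policy is optimal at every context, the expected regret is at least the expected sum of the learner's gaps.

### D.2 Proof of Theorem 4(a)

We use Assouad's method [26]. Put $n=Tw\ge1$. For $\sigma\in\{\pm1\}^d$, draw the outcome from $\nu_{\sigma_l\Delta}$ on the $l$th set and from $\nu_0$ elsewhere. Let $R_l(\sigma)$ be the expected sum of gaps on the $l$th set, and let $Q_l$ count the plays outside $\mathcal B$ there.

Suppose $\sigma,\sigma'$ differ only in coordinate $l$, and compare the two laws of the learner's observations. Property 5, and property 1 together with the chain rule, give

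$$R_l(\sigma)+R_l(\sigma')\ge n\Delta(1-\mathrm{TV}),\qquad\mathrm{KL}\le C\Delta^2\,\mathbb E_\sigma Q_l\le C\Delta^2n.$$

With $\Delta=c/\sqrt n$, Pinsker's inequality gives $\mathrm{TV}\le1/2$, so the sum is at least $c\sqrt n$.

In type III take $\Delta=cn^{-1/3}$. If $\mathbb E_\sigma Q_l\ge n^{2/3}$, property 4 gives $R_l(\sigma)\ge c_0n^{2/3}$. Otherwise $\mathrm{TV}\le1/2$, and the sum is again at least $cn^{2/3}$. Averaging over $\sigma$ and summing over $l$ proves both claims. □

### D.3 Proof of Theorem 4(b)

**The alternatives.** Put $K=m^k$. Under the null law $P_0$, outcomes are drawn from $\nu_{-\Delta}$. We may assume that the expected sum of gaps under $P_0$ satisfies

$$R_0\le c_1\min\{\Delta T,\ rm\Delta^{-\tau}\log K\}\tag{8}$$

for a small constant $c_1$, since otherwise we are done.

Choose a region $l$ that contributes at most $R_0/r$ to this sum. Let $J_t$ indicate that $x_t$ lies in that region, and put $Q=\sum_tJ_t\mathbb 1\{I_t\notin\mathcal B\}$. By properties 3 and 4, a play outside $\mathcal B$ has gap at least $c_0\Delta^{2-\tau}$. For small $c_1$, (8) therefore gives

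$$\mathbb E_0Q\le\frac{c_1m\log K}{c_0\Delta^2},\qquad\sum_tP_0(J_t=1,\ I_t\notin[a])\le\frac T{4r}.\tag{9}$$

Let $\phi_z(x)=\mathbb 1\{x\in\pi_{l,z}\}-1/m$ in region $l$, and let $\phi_z(x)=0$ elsewhere. Within the region, each hyperplane has probability $1/m$, and two distinct hyperplanes intersect with probability $1/m^2$. The functions $\phi_z$ are thus orthogonal in $L^2(\mu)$.

Under alternative $z$, the outcome at $x$ is drawn from $\nu_{-\Delta+4\Delta\phi_z(x)}$. The subscript lies in $[\Delta,3\Delta]$ on $\pi_{l,z}$ and in $[-3\Delta,-\Delta]$ elsewhere. If $3\Delta_0\le s_0$, then $\pi_{l,z}$ is optimal at every context.

**Truncated likelihood ratios.** For the symbol $\sigma_t$ observed in round $t$, put

$$\xi_t=4\Delta\,\frac{(S_{I_t}v)(\sigma_t)}{(S_{I_t}\nu_{-\Delta})(\sigma_t)}.$$

The likelihood ratio of alternative $z$ in that round is $1+\phi_z(x_t)\xi_t$. Under $P_0$, the variable $\xi_t$ has mean zero given the past and $(x_t,I_t)$. It vanishes when $I_t\in\mathcal B$, and $|\xi_t|\le C_1\Delta$ by property 1. Take $\Delta_0\le1/C_1$ and define

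$$V^*=\frac{\log K}{4C_1^2\Delta^2}\ge1,\qquad V_t(z)=\sum_{s\le t}\phi_z(x_s)^2\mathbb 1\{I_s\notin\mathcal B\},$$

$$\alpha_t(z)=\mathbb 1\{V_{t-1}(z)\le V^*\},\qquad\Lambda_t(z)=\prod_{s\le t}\big(1+\alpha_s(z)\phi_z(x_s)\xi_s\big).$$

Under $P_0$, the process

$$\Lambda_t(z)^2\exp\Big(-C_1^2\Delta^2\sum_{s\le t}\alpha_s(z)\phi_z(x_s)^2\mathbb 1\{I_s\notin\mathcal B\}\Big)$$

is a supermartingale. The sum in its exponent is at most $V^*+1\le2V^*$, so $\mathbb E_0\Lambda_t(z)^2\le\sqrt K$.

Let $G_t=K^{-1}\sum_z\Lambda_{t-1}(z)\alpha_t(z)\phi_z(x_t)$. The coefficients of the $\phi_z(x_t)$ are determined before $x_t$ is drawn. Orthogonality therefore gives $\mathbb E_0G_t^2\le K^{-1/2}$, and so

$$\mathbb E_0|G_t|\le\varepsilon:=(10T)^{-2}.\tag{10}$$

Let $\tilde P$ be the joint law of $z$ and the observations that has density $\Lambda_T(z)$ with respect to $\mathrm{Uniform}\times P_0$. It draws $z$ uniformly, follows alternative $z$ while $\alpha_t(z)=1$, and follows the null afterwards. Inequality (10) has two consequences.

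- **(i)** The increments of $K^{-1}\sum_z\Lambda_t(z)$ are $G_t\xi_t$. Hence the laws of the observations under $\tilde P$ and $P_0$ are within $T\varepsilon$ in total variation.
- **(ii)** For any event $E$ determined by the observed past and $(x_t,I_t)$,
$$\big|\tilde{\mathbb E}[\alpha_t(z)\phi_z(x_t)\mathbb 1_E]\big|=\big|\mathbb E_0[G_t\mathbb 1_E]\big|\le\varepsilon.$$

**Truncation is unlikely.** We have $\phi_z(x_t)^2\le\phi_z(x_t)+2J_t/m$. By (i) and (ii),

$$V^*\tilde P(V_T(z)>V^*)\le\tilde{\mathbb E}\sum_t\alpha_t(z)\phi_z(x_t)^2\mathbb 1\{I_t\notin\mathcal B\}\le T\varepsilon+\frac2m\big(\mathbb E_0Q+T^2\varepsilon\big).$$

By (9), the probability on the left is at most $8C_1^2c_1/c_0+1/50$, which is below $1/4$ for small $c_1$. Thus $\tilde P(\alpha_t(z)=1)\ge3/4$ for all $t$.

**The regret.** Under $\tilde P$, the context $x_t$ is independent of $z$ and the past. By (i) and (9),

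$$\sum_t\tilde P\big(\alpha_t(z)=1,\ J_t=1,\ I_t\in[a]\big)\ge\frac{3T}{4r}-\frac T{4r}-T^2\varepsilon.$$

On $\{\alpha_t(z)=1\}$, the law $\tilde P$ agrees up to round $t$ with the uniform mixture of the untruncated alternatives. Playing in $[a]$ on $\pi_{l,z}$ has gap at least $\Delta$, and $\mathbb 1\{x_t\in\pi_{l,z}\}=\phi_z(x_t)+J_t/m$. By (ii), the regret averaged over the alternatives is therefore at least

$$\Delta\sum_t\tilde{\mathbb E}\big[\alpha_t(z)\mathbb 1\{x_t\in\pi_{l,z},\ I_t\in[a]\}\big]\ge\Delta\Big(\frac T{2rm}-\frac{T^2\varepsilon}m-T\varepsilon\Big)\ge\frac{\Delta T}{4rm}.$$

The last step uses $rm\le T$. □

### D.4 Bounding the Entropy

**Lemma 5.** *Suppose $\Pi$ splits into $J$ parts, and the policies in each part agree outside a set of mass at most $\epsilon/4$. Then $h(\epsilon)\le C(1+\log J)$.*

*Proof.* Let $W$ be the largest number of points of $x_{1:n}$ in one of these $J$ sets. The packing number is at most $J$ if $W\le\epsilon n$, and it is always at most $JN^W$. Also, $\mathbb Ee^W\le Je^{(e-1)\epsilon n/4}\le Je^{\epsilon n/2}$. By Jensen's inequality,

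$$\mathbb E[W\mathbb 1\{W>\epsilon n\}]\le2\,\mathbb E(W-\epsilon n/2)_+\le2\log(1+J).\qquad\square$$

For the class of all unions in Theorem 4(a), this gives

$$h(\epsilon)\le C\ \text{ if }\epsilon\ge4dw,\qquad h(\epsilon)\le1+d\ \text{ always}.\tag{11}$$

For the hyperplane instance with $m=2$, grouping the regions $\lfloor\epsilon r/4\rfloor$ at a time gives

$$h(\epsilon)\le C\log(e/\epsilon)\ \text{ if }\epsilon\ge4/r,\qquad h(\epsilon)\le C(k+\log r)\ \text{ always}.\tag{12}$$

### D.5 Completing Theorem 1 and Corollary 1

*Proof of the lower bounds in Theorem 1.* Theorem 4(a) with $w=1/d$ gives the VC bounds for types I and III. With $d=\lfloor\log_2K\rfloor$, it gives the finite-class column.

For the VC bound in type II, put $\lambda=\log(eT/d)$. Take $r=1$, $k=d$, and let $m$ be a power of two between $2\sqrt{T/(d\lambda)}$ and $4\sqrt{T/(d\lambda)}$. This class has VC dimension at most $d$. Indeed, in a shattered set of at least two points, each point avoids a linear subspace containing the others. The points are therefore linearly independent, and they all lie in one subspace of dimension $d$.

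Since $\lambda\le2\sqrt{T/d}$, we have $\log m\ge\lambda/4$. The function $d\log(eT/d)$ increases in $d\le T$, so

$$k\log m\ge d\lambda/4\ge16\log(eT/64)\ge8\log(10T)$$

once $T$ exceeds an absolute constant. Theorem 4(b) with $\Delta=\Delta_0$ gives regret at least $c\min\{T/m,\ md\lambda\}\ge c\sqrt{dT\lambda}$. For smaller $T$, the factor $\lambda$ is bounded and Theorem 4(a) suffices.

For the last column we use three instances.

- Theorem 4(a) with $d=w=1$ gives $c\sqrt T$, and $cT^{2/3}$ in type III.
- Theorem 4(a) with $w=1/T$ and $d=\lfloor T^{\rho/(1+\rho)}\rfloor$ gives $cT^{\rho/(1+\rho)}$.
- In types II and III, take $m=2$, $r=\lceil T^{1/(2+\rho)}\rceil$, $k=\lceil r^\rho\rceil$ and $\Delta=\Delta_0$. For large $T$, Theorem 4(b) gives $c\min\{T/r,\ r^{1+\rho}\}\ge cT^{(1+\rho)/(2+\rho)}$.

By (11) and (12), all three satisfy $h(\epsilon)\le A\epsilon^{-\rho}$ with $A$ independent of $T$. □

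*Proof of Corollary 1.* The function $\Psi$ is nondecreasing. In type III, this uses $\Psi(n)\le n+1$ when the best $B$ for a longer horizon exceeds $n$. The upper bound thus follows from Theorem 3.

For the lower bound, call a scale $\epsilon\ge8/T$ of the form $2^{-i}$ *usable* if $f(\epsilon)\ge\frac14\log T$. At a usable scale take $m=2$, $r=4/\epsilon$ and $k=\lceil100f(\epsilon)\rceil$. By (12), $h\le C'f$. In types II and III, Theorem 4(b) then gives, for each $\delta\in(0,1]$, regret at least

$$c\min\{\epsilon\delta T,\ f(\epsilon)/(\epsilon\delta^\tau)\}.\tag{13}$$

In type II, let $\epsilon$ be the largest dyadic scale with $f(\epsilon)>\epsilon^2T$. Then $f(2\epsilon)\le4\epsilon^2T$, so $\Psi(T)\le4\epsilon T$ and $\epsilon\ge1/(2\sqrt T)$. This scale is usable, because either $\epsilon\le T^{-1/4}$ or $f(\epsilon)>\sqrt T$. Apply (13) with $\delta=1$.

In type I put $B=T$, and in type III put $B=\lfloor\Psi(T)/2\rfloor$. In both cases $T\mathcal E(B)\ge\Psi(T)/2\ge c\sqrt T$. Scales below $8/T$ contribute at most $16$ to $T\mathcal E(B)$. Hence some dyadic $\epsilon\ge8/T$ satisfies

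$$\epsilon\delta T\ge\frac{c\Psi(T)}{\log T},\qquad\text{where }\delta=\min\Big\{1,\sqrt{f(\epsilon)/(\epsilon B)}\Big\}.$$

In type I, use Theorem 4(a) with $d=\lfloor\min\{f(\epsilon),\epsilon T/4\}\rfloor$ and $w=\epsilon/(4d)$. It gives regret $c\epsilon\delta T$, and (11) gives $h\le C'f$.

In type III, if $\epsilon$ is usable then (13) is at least $c\min\{\epsilon\delta T,B\}$, which suffices. Otherwise $\epsilon\delta\le\sqrt{(\log T)/B}$, which forces $\Psi(T)\le CT^{2/3}\log T$. Theorem 4(a) with $d=w=1$ then finishes the proof. □

### D.6 Proof of Theorem 5

The unit ball of $C^\beta([0,1]^D)$ has supremum-norm $\epsilon$-covers of size $\exp(C\epsilon^{-D/\beta})$ [20]. Bands whose two boundaries lie in the same two balls of such a cover agree outside a set of mass $4\epsilon$. Lemma 5 gives $h(\epsilon)\le C\epsilon^{-\rho}$, and the upper bounds follow from Theorem 1.

**Blocks.** Split $[0,1]^D$ into $d=k^D$ equal cubes. On cube $i$, let $\psi_i$ be a rescaled copy of a fixed nonzero smooth bump with values in $[0,1]$, supported in the cube's interior. Put $\lambda=c_2k^{-\beta}$, with $c_2$ small enough that every subsum of the functions $\lambda\psi_i$ has Hölder norm at most $1/2$. For $0\le l<r:=\lfloor1/(2\lambda)\rfloor$, define the blocks of *layer* $l$ as

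$$U_{l,i}=\{(u,y):l\lambda<y\le l\lambda+\lambda\psi_i(u)\}.$$

The $rd$ blocks are disjoint and have a common mass $w\asymp k^{-\beta-D}$. Any union of blocks from one layer is a band.

Theorem 4(a) with $k=1$ gives $c\sqrt T$, and $cT^{2/3}$ in type III. With the largest $k$ for which $w\ge1/T$, it gives $cT^{\rho/(1+\rho)}$. It remains to prove the bound $cT^{(1+\rho)/(2+\rho)}$ in types II and III.

**The adversary.** Take $k=\lceil T^{1/(2\beta+D)}\rceil$ and $\Delta=s_0/3$. Give each block an independent fair sign $\sigma$. A block is *open* through the first round in which the learner plays outside $[a]$ on a context in it, and is *closed* afterwards. On an open block the outcome is drawn from $\nu_{-\Delta+2\sigma\Delta}$. Elsewhere it is drawn from $\nu_{-\Delta}$.

Actions in $[a]$ are blind, so the signs of the open blocks remain independent and fair given the learner's observations. Given those observations and $(x_t,I_t)$, the outcome therefore has law $\nu_{-\Delta}$. Let $\theta$ be the expected fraction of blocks closed at the end. By property 3, the learner's expected loss exceeds that of the constant policy $a$ by at least $c_0\Delta\theta rd$. If $\theta\ge1/2$, the regret is at least $ck^{\beta+D}$.

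Suppose instead that $\theta<1/2$. Call a block *good* if it is never closed and its sign is $+1$. The expected fraction of good blocks is $(1-\theta)/2\ge1/4$.

Draw in advance i.i.d. outcomes $j_t^+\sim\nu_\Delta$, and use them on open blocks of sign $+1$. On a good block $U$, playing $b$ instead of $a$ saves

$$\Gamma_U=\sum_t\mathbb 1\{x_t\in U\}\big(L_{a,j_t^+}-L_{b,j_t^+}\big).$$

Unconditionally, $\Gamma_U$ has mean $\Delta Tw$ and variance at most $Tw$. Hence

$$\mathbb E[\Gamma_U\mathbb 1\{U\text{ good}\}]\ge P(U\text{ good})\,\Delta Tw-\sqrt{Tw}.$$

The union of the good blocks in each layer is a policy. Averaging over the layers shows that the expected regret is at least $d(\Delta Tw/4-\sqrt{Tw})$. Since $Tw\asymp k^\beta\to\infty$, this is at least $cTk^{-\beta}$ for large $T$.

Both $k^{\beta+D}$ and $Tk^{-\beta}$ have order $T^{(1+\rho)/(2+\rho)}$, which completes the proof. □
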